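# Online Conformal Prediction: Enforcing the Shape of the Fan Chart via Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

An online conformal method that operates at many coverage levels produces a fan chart. Existing methods with adversarial coverage guarantees keep the thresholds ordered but do not control their shape, whereas published fan charts are strictly nested and often parametric. We study which shape constraints are compatible with distribution-free coverage. The scores are bounded, the horizon is known, and the forecaster may make a random draw that nature does not see in the current round.

Our main result covers every constraint that is invariant under shifts and rescalings. Such a constraint permits vanishing coverage error at all levels on every sequence, with average width proportional to the sub-Gaussian spread of the scores, if and only if it permits vanishing error with bounded expected width against one standard normal score. The optimal width factors in the two problems agree up to a universal constant, which is large in our proof. In particular, Gaussian fan charts can attain coverage error $O(\sqrt{\log T/T})$ at all levels on every sequence. The key step shows that every sub-Gaussian variable becomes exactly normal after an independent random change of location and scale with finite mean scale. We also find the exact asymptotic cost of a minimum gap between thresholds, and we show that randomization is necessary in both problems.

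## 1 Introduction

Conformal prediction turns a fitted model into prediction sets with a coverage guarantee (Vovk et al., 2005). Its online version replaces exchangeability by a guarantee on the long-run frequency of errors, valid for every data sequence (Gibbs and Candès, 2021).

When a forecast serves users with different risk tolerances, it is reported at many levels at once, as a fan chart. Ochoa Rivera and Tewari (2026) ask for an online method whose thresholds are strictly ordered and calibrated at every level. They build the ordering into the feasible set of an online optimization algorithm, keep a minimum gap between thresholds, and stress that smooth fans are easier to interpret. Practice often asks for more structure still. The inflation fan charts of the Bank of England, for example, were built from a two-piece normal distribution (Britton et al., 1998).

The available adversarial guarantees do not reach these constraints. Ding et al. (2025) and Liu et al. (2026) calibrate all levels using isotonic projection, which merges thresholds. Ding et al. also show that their method fails if a minimum gap is imposed. A Gaussian fan looks harder yet: it has two parameters with which to meet a continuum of coverage conditions, on data that need not be Gaussian. One can meet the conditions approximately by drawing a random center and letting the width tend to infinity, but such a fan carries no information. The question is which shapes can be calibrated while the fan stays at the scale of the data.

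**Contributions.** Throughout, the scores are bounded and nature does not see the forecaster's current random draw.

- We show that Gaussian data are the worst case for every shift- and scale-invariant constraint. When average width is measured against the sub-Gaussian spread of the scores, the best asymptotic ratio equals, up to a universal constant, the width needed against one standard normal score (Theorems 4.3 and 5.1).
- We calibrate Gaussian fan charts at all levels on every sequence. For every i.i.d. score distribution, their asymptotic average width is within a universal constant of that of any calibrated Gaussian forecaster, even one that knows the distribution (Theorem 5.2).
- We characterize the location–scale families with a finite ratio. Student, logistic, Laplace and two-piece normal fans qualify. Uniform, exponential and Gumbel fans do not (Proposition 3).
- We give a projection-free tracker that keeps thresholds separated by $\gamma$ per unit of level. Its asymptotic extra pinball loss at level $\alpha$ is at most $\gamma\alpha(1-\alpha)/2$ per round. No $\gamma$-separated method calibrated at all levels can guarantee less (Theorem 4.1).
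- We show that deterministic forecasters cannot combine coverage with strict nestedness and small regret, or with a location–scale shape and bounded width (Proposition 1).

## 2 Related Work

Most online conformal methods run gradient descent on the pinball loss (Gibbs and Candès, 2021; Angelopoulos et al., 2023). For several levels, Ochoa Rivera and Tewari (2026) analyze exponentiated and projected gradient updates when the scores have densities bounded below. Ding et al. (2025) prove adversarial coverage with weakly ordered thresholds. Liu et al. (2026) extend this to general online learners and improve the dependence on the number of levels.

A second line of work uses approachability (Blackwell, 1956). It yields group-conditional coverage (Gupta et al., 2022) and calibrated distributional forecasts (Marx et al., 2024). Zhang et al. (2026) give approachability-type conditions for gradient equilibrium under constraints. Our passage from one round to many is a standard argument of this kind, close to Lee et al. (2022). Usually the one-round problem is solved by reporting the true distribution. A shape constraint forbids that answer, and our main work is to replace it.

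That calibration may require randomization goes back to Oakes (1985) and Foster and Vohra (1998). Hamill (2001) and Gneiting et al. (2007) give examples of incorrect forecasts that appear calibrated. Zhao et al. (2020) use randomized forecasts for approximate individual calibration, trading it against sharpness. Our tracker combines two known devices: adding noise to the scores (Gupta et al., 2022), and smoothing the gradient to prevent quantile crossing (Chen et al., 2025).

The closest antecedent of our one-round result comes from data compression. Hegazy et al. (2024) write a Gaussian law as a mixture of shifted and rescaled copies of a symmetric unimodal density, and control the mean logarithm of the scale. We need arbitrary sub-Gaussian laws, including discrete ones, and the mean scale itself. Correcting a residual at finer and finer scales is familiar from the theory of affine systems (Meyer, 1992; Bui and Laugesen, 2005). Here all coefficients must also be nonnegative.

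## 3 Setting

Consider a data stream $(X_t,Y_t)$, $t=1,\dots,T$, with $T\ge2$ known, and scores $s_t=s_t(X_t,Y_t)\in[0,B]$. A *fan* assigns a real threshold $q_t(\alpha)$ to every miscoverage level $\alpha\in(0,1)$. The prediction sets and errors are

$$
\mathcal C_t^{1-\alpha}(x)=\{y:s_t(x,y)\le q_t(\alpha)\},\qquad \mathrm{err}_t(\alpha)=\mathbf 1\{s_t>q_t(\alpha)\}.
$$

The fan is *strictly nested* if $q_t$ is strictly decreasing. Thresholds may leave $[0,B]$. For a bounded real outcome one can take $s_t(x,y)=y$, so that the thresholds are predictive quantiles. We measure calibration by

$$
\mathrm{CE}_T=\sup_{0<\alpha<1}\Big|\frac1T\sum_{t=1}^T\mathrm{err}_t(\alpha)-\alpha\Big|,
$$

and we write $\rho_\alpha(v)=v(\mathbf 1\{v>0\}-\alpha)$ for the pinball loss of a residual $v=s-q$.

In round $t$ the forecaster chooses a distribution over fans. Nature chooses $s_t$ knowing this distribution and the whole past. The fan is then drawn. We write $\mathbb E_t$ for the expectation over this draw alone. Throughout, $Z$ is a standard normal variable, $\Phi$ is its distribution function, and $C$ is a universal constant that may change between occurrences.

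**Constraints and costs.** A continuous distribution function $F$ defines the strictly nested fan $q(\alpha)=\max\{x:F(x)\le1-\alpha\}$, for which $\mathrm{err}(\alpha)=\mathbf 1\{F(s)>1-\alpha\}$. Write $F_{m,\sigma}(x)=F((x-m)/\sigma)$. A *constraint* is a nonempty Borel family $\mathcal F$ of continuous distribution functions that contains $F_{m,\sigma}$ whenever $F\in\mathcal F$, $m\in\mathbb R$ and $\sigma>0$. The Gaussian, two-piece normal and log-concave families are examples.

A *cost* is a measurable function $\ell(F,s)\ge0$ that is $L$-Lipschitz in $s$ and satisfies

$$
\ell(F_{m,\sigma},m+\sigma s)=\sigma\,\ell(F,s).
$$

The width of any band of the fan is a cost with $L=0$, as is the scale parameter in a location–scale family. The pinball loss and the continuous ranked probability score are costs with $L=1$.

**The Gaussian price.** For $\xi\ge0$, let

$$
\kappa_\xi(\mathcal F)=\inf\Big\{\mathbb E\,\ell(F,Z):\ \sup_{0<u<1}|\mathbb P(F(Z)\le u)-u|\le\xi\Big\},\qquad \kappa(\mathcal F)=\sup_{\xi>0}\kappa_\xi(\mathcal F).
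$$

The infimum is over random $F\in\mathcal F$ independent of $Z$. These quantities concern a single round with a known score distribution.

**The scale of the data.** Define

$$
\psi(v,\lambda)=\lambda\exp\Big(\frac{v^2}{4\lambda^2}\Big),\qquad \mathsf S(P)=\inf_{c\in\mathbb R,\ \lambda>0}\mathbb E_{Y\sim P}\,\psi(Y-c,\lambda).
$$

We call $\mathsf S(P)$ the *sub-Gaussian spread* of $P$. It is equivalent, up to constants, to the sub-Gaussian norm of $Y-\mathbb EY$. If every central band of $N(c,\lambda^2)$ covers $Y$ with at least its nominal probability, then $\mathbb E\psi(Y-c,\lambda)\le\sqrt2\lambda$. A bound in terms of $\psi$ therefore compares our fan with a conservative Gaussian fan. Taking $c=\lambda=B/2$ shows that $\mathsf S(P)<B$ for every $P$ on $[0,B]$.

## 4 Methods

We first explain why our methods randomize.

**Proposition 1.** *Consider a deterministic forecaster.*

*(a) Let $\alpha<\alpha'$, and suppose that $q_t(\alpha)>q_t(\alpha')$ always holds. There is a score sequence on which, in all but $(\alpha'-\alpha+2\mathrm{CE}_T)T$ rounds, the score is $B/2$ and the two thresholds are both negative or both at least $B$. Here $\mathrm{CE}_T$ may be computed over these two levels only.*

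*(b) For every continuous distribution function $G$ and every $S>0$ there is $\xi>0$, independent of $T$, with the following property. If the fans are $G_{m_t,\sigma_t}$ and $\mathrm{CE}_T\le\xi$ on every sequence, then $\frac1T\sum_t\sigma_t\ge S$ on some sequence.*

Thus, for nearby levels, a calibrated deterministic forecaster can be forced to report mostly empty or full sets while the score is mostly constant. Its regret is then linear in $T$.

The exponentiated gradient update of Ochoa Rivera and Tewari (2026) keeps strictly ordered thresholds inside $(0,B)$. By part (a), its coverage error on some sequence is at least $(1-(\alpha'-\alpha))/2$. This does not contradict their theorems, which concern random scores with densities.

### 4.1 Dithered Quantile Tracker

Call a fan *$\gamma$-separated* if $q(\alpha)-q(\alpha')\ge\gamma(\alpha'-\alpha)$ whenever $\alpha<\alpha'$. On an equally spaced grid of levels, this is a minimum gap between consecutive thresholds.

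Fix $0<\eta\le\gamma$ and set $x_1(\alpha)=B/2+\gamma(1/2-\alpha)$. In round $t$, draw one variable $U_t$ uniformly from $[-\gamma/2,\gamma/2]$, and use

$$
q_t(\alpha)=x_t(\alpha)-U_t,\qquad x_{t+1}(\alpha)=x_t(\alpha)+\eta\big(\bar e_t(x_t(\alpha))-\alpha\big).\tag{1}
$$

Here $\bar e_t(x)$ is $\frac12+\frac{s_t-x}{\gamma}$ clipped to $[0,1]$, so that $\bar e_t(x_t(\alpha))=\mathbb E_t\,\mathrm{err}_t(\alpha)$. The levels share only the draw $U_t$. Reporting $K$ of them takes $O(K)$ operations per round.

**Theorem 4.1.** *The fans in Eq. (1) are $\gamma$-separated. With probability at least $1-\delta$,*

$$
\mathrm{CE}_T\le\frac{B}{\eta T}+\frac1T+\sqrt{\frac{\ln(2T/\delta)}{2T}}.
$$

*For every $\alpha$ and every sequence $u_t\in[0,B]$ with path length $V=\sum_{t<T}|u_{t+1}-u_t|$,*

$$
\sum_{t=1}^T\Big(\mathbb E_t\,\rho_\alpha(s_t-q_t(\alpha))-\rho_\alpha(s_t-u_t)\Big)\le\frac{\gamma\alpha(1-\alpha)}2\,T+\frac{B(B+2V)}{2\eta}+\frac{\eta T}2.
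$$

*Conversely, any $\gamma$-separated fans and any scores satisfy, for every $\alpha$,*

$$
\sum_{t=1}^T\rho_\alpha(s_t-q_t(\alpha))\ge\frac{\gamma\alpha(1-\alpha)}2\,(1-4\,\mathrm{CE}_T)\,T.
$$

On a constant score sequence the best comparator has zero loss, so the leading term is exact at every level. Taking $\gamma=\eta=B/\sqrt T$ gives strict nestedness, coverage error $O(\sqrt{\log T/T})$ and static regret $O(B\sqrt T)$ together.

### 4.2 Exact Standardization

Random shifts suffice for a minimum gap, but not for a Gaussian shape. Suppose that $Y$ is uniform on $\{0,B\}$, that $\sigma$ is fixed, and that $m$ is independent of $Y$. The characteristic function of $(Y-m)/\sigma$ vanishes at $\pi\sigma/B$, so its law stays away from the normal law. More generally, by the theorem of Cramér (1936), an independent shift can make $Y$ exactly normal only if $Y$ is already normal or constant. The next theorem shows that a random scale removes this obstruction.

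**Theorem 4.2.** *Let $X$ have density proportional to $e^{-W}$, where $W\ge1$ and $W'$ is 1-Lipschitz. Let $Y\sim P$, and let $S$ be a positive number with $\mathsf S(P)\le S$. There is a random pair $(m,\sigma)$, independent of $Y$ and with $\sigma>0$, such that*

$$
\frac{Y-m}{\sigma}\overset{d}{=}X,\qquad \mathbb E\sigma\le1664\,S\;\mathbb EW(X).
$$

*When $X$ is standard normal, the pair also satisfies $\mathbb E(\sigma+|Y-m|)\le C_0S$ for a universal constant $C_0\ge1$.*

No smoothness of $P$ is required. The proof splits the target density into nonnegative layers of rapidly decreasing mass, each with slightly heavier tails than the previous one. Each layer is imitated by shifted copies of a shrunken $Y$. The resulting error is smaller than the next layer at every point, so it can be added to that layer without making it negative. The error is quadratic in the shrinkage factor, which keeps the mean scale finite.

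### 4.3 Multiplicative Weights over Constrained Fans

Fix a constraint $\mathcal F$, a cost $\ell$, a tolerance $\xi\in[0,1/2]$, a number $\kappa>\kappa_\xi(\mathcal F)$ and a rate $\varepsilon\in(0,1/2]$. Before round $t$ the forecaster receives two kinds of side information, both of which may depend on $X_t$ and the past:

- group weights $\chi_{t,1},\dots,\chi_{t,M}\in[0,1]$, with $\chi_{t,1}=1$;
- finitely many reference forecasts $(c_{t,i},\lambda_{t,i})\in\mathbb R\times(0,\infty)$, with fixed prior probabilities $\pi_i>0$.

Put $C_1=2C_0+1$ and $\bar\ell=\ell/(\kappa+L)$. Let $\mathcal M$ be the convex set of distributions $\mu$ on $\mathcal F$ such that $\mathbb E_\mu\bar\ell(F,s)\le C_1B$ for all $s\in[0,B]$. For $n=\lceil1/\varepsilon\rceil$, let $\phi_l(u)$ be $l-nu$ clipped to $[0,1]$, and let $\bar\phi_l=\int_0^1\phi_l(u)\,du$.

The algorithm keeps two coverage tests for each $k\le M$ and $1\le l\le n$, and one cost test for each reference $i$. Their payoffs are

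$$
\begin{aligned}
\Delta_{t,(k,l,\pm)}(\mu,s)&=\frac\varepsilon4\,\chi_{t,k}\Big(\pm\big(\mathbb E_\mu\phi_l(F(s))-\bar\phi_l\big)-\xi-\varepsilon\Big),\\
\Delta_{t,i}(\mu,s)&=\frac{\varepsilon}{2B}\Big(\frac{\mathbb E_\mu\bar\ell(F,s)}{C_1}-\min\Big\{\psi(s-c_{t,i},\lambda_{t,i}),\frac B\varepsilon\Big\}\Big).
\end{aligned}
$$

Each test $\nu$ has a weight $\omega_{t,\nu}$. The initial weights are $1/(4Mn)$ for coverage tests and $\pi_i/2$ for cost tests. In round $t$, choose $\mu_t\in\mathcal M$ such that

$$
\max_{s\in[0,B]}\sum_\nu\omega_{t,\nu}\,\Delta_{t,\nu}(\mu_t,s)<\frac1T\sum_\nu\omega_{t,\nu}.\tag{2}
$$

Draw $F_t\sim\mu_t$, observe $s_t$, and update $\omega_{t+1,\nu}=\omega_{t,\nu}\big(1+\Delta_{t,\nu}(\mu_t,s_t)\big)$.

**Proposition 2.** *A distribution satisfying Eq. (2) always exists.*

**Theorem 4.3.** *The algorithm reports only fans in $\mathcal F$. For every strategy of nature, with probability at least $1-\delta$, simultaneously for all $k\le M$ and $\alpha\in(0,1)$,*

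$$
\Big|\frac1T\sum_{t=1}^T\chi_{t,k}\big(\mathrm{err}_t(\alpha)-\alpha\big)\Big|\le\xi+C\left(\varepsilon+\frac{\ln(M/\varepsilon)}{\varepsilon T}+\sqrt{\frac{\ln(M/(\varepsilon\delta))}T}\right).
$$

*Moreover, for every reference $i$, it always holds that*

$$
\sum_{t=1}^T\mathbb E_t\,\ell(F_t,s_t)\le C(\kappa+L)\left(\sum_{t=1}^T\psi(s_t-c_{t,i},\lambda_{t,i})+\frac B\varepsilon\ln\frac2{\pi_i}\right).
$$

A suitable choice of references gives a bound against drifting comparators.

**Corollary 4.4.** *The references and their prior can be chosen so that, for every path $(c_t,\lambda_t)\in[0,B]\times(0,B]$ with $V=\sum_{t<T}(|c_{t+1}-c_t|+|\lambda_{t+1}-\lambda_t|)$,*

$$
\frac1T\sum_{t=1}^T\mathbb E_t\,\ell(F_t,s_t)\le C(\kappa+L)\left(\frac1T\sum_{t=1}^T\psi(s_t-c_t,\lambda_t)+\frac{B\ln T}{\varepsilon T}+\sqrt{\frac{BV\ln T}{\varepsilon T}}\right).
$$

For Gaussian fans, use the cost $\ell(\Phi_{m,\sigma},s)=\sigma+|s-m|$, with $\xi=0$, $\kappa=2$, $M=1$ and $\varepsilon=\min\{1/2,\sqrt{\ln T/T}\}$. Let $\hat P_T$ be the empirical distribution of the scores. On every sequence, $\mathrm{CE}_T\le C\sqrt{\ln(T/\delta)/T}$ with probability at least $1-\delta$, and

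$$
\frac1T\sum_{t=1}^T\mathbb E_t\big(\sigma_t+|s_t-m_t|\big)\le C\,\mathsf S(\hat P_T)+CB\sqrt{\frac{\ln T}T}.\tag{3}
$$

Both the width of the fan and the error of its center are thus at the scale of the data. The range $B$ enters only through a vanishing term.

## 5 Optimality

### 5.1 General Constraints

Call a ratio $r\ge0$ *attainable* if there are forecasters with fans in $\mathcal F$, one for each horizon, such that uniformly over score sequences in $[0,B]$,

$$
\mathbb E\,\mathrm{CE}_T\to0,\qquad \mathbb E\,\frac1T\sum_{t=1}^T\ell(F_t,s_t)\le r\,\mathsf S(\hat P_T)+o(1).
$$

Let $r^*(\mathcal F)$ be the infimum of the attainable ratios, or $\infty$ if there is none.

**Theorem 5.1.** *For every constraint and every cost,*

$$
\frac{\kappa(\mathcal F)}{\sqrt2}\le r^*(\mathcal F)\le C\big(\kappa(\mathcal F)+L\big).
$$

*In particular, a finite ratio is attainable if and only if $\kappa(\mathcal F)<\infty$. For widths, where $L=0$, the two quantities agree up to a universal constant.*

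### 5.2 Gaussian Fans

For Gaussian fans, the sub-Gaussian spread is the right benchmark for each score distribution separately.

**Theorem 5.2.** *Let the scores be i.i.d. from any distribution $P$ on $[0,B]$. Any forecasters with Gaussian fans and $\mathbb E\,\mathrm{CE}_T\to0$, even ones that know $P$, satisfy*

$$
\liminf_{T\to\infty}\ \mathbb E\,\frac1T\sum_{t=1}^T\sigma_t\ge\frac{\mathsf S(P)}{20}.
$$

*The forecaster in Eq. (3) does not know $P$ and has $\limsup_T\mathbb E\frac1T\sum_t\sigma_t\le C\,\mathsf S(P)$.*

### 5.3 Other Parametric Shapes

For a continuous distribution function $G$, let $\mathcal F_G=\{G_{m,\sigma}:m\in\mathbb R,\ \sigma>0\}$, with cost $\sigma$.

**Proposition 3.** *We have*

$$
\kappa(\mathcal F_G)=\inf\big\{\mathbb E[1/R]:\ RZ+A\sim G,\ R>0,\ (R,A)\text{ independent of }Z\big\}.
$$

*Consequently:*

*(a) If $G$ is a scale mixture of centered normal laws with bounded density $g$, then $\kappa(\mathcal F_G)=\sqrt{2\pi}\,g(0)$.*

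*(b) If $X\sim G$ has density proportional to $e^{-W}$, where $W$ is bounded below, $W'$ is Lipschitz and $\mathbb EW(X)<\infty$, then $\kappa(\mathcal F_G)<\infty$.*

*(c) If $\kappa(\mathcal F_G)<\infty$, then $G$ has a continuous density satisfying $g(x)\ge a\,e^{-bx^2}$ for some $a,b>0$.*

In words, a shape has a finite ratio exactly when its density is a superposition of Gaussian bumps of finite total height. This is a nonnegative version of the condition defining the bump algebra (Meyer, 1992).

Student, logistic and Laplace laws are normal scale mixtures (Andrews and Mallows, 1974), so they fall under (a). The two-piece normal law with any fixed skew falls under (b). Part (c) excludes the exponential and Gumbel shapes. It also excludes the uniform shape, which is the fan with equal gaps.

## 6 Discussion

Distribution-free coverage at all levels does not require giving up the shape of the fan. A minimum gap has an exact additive cost. An invariant constraint has a multiplicative cost that is determined, up to a constant, by one Gaussian round. In both cases the forecaster must randomize.

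The results also bear on forecast evaluation. A record of Gaussian fans that are calibrated at every level and on every prespecified group, with widths of the right order, does not show that the data are Gaussian. Such a record can be produced for binary data.

This paper is theoretical, and the general method has several limitations. Its constant is in the thousands or more, and we have not tried to optimize it. It controls average width, so an individual fan can be much wider. Its coverage is not conditional on the fan that was drawn. Finally, we have not analyzed the running time of solving Eq. (2), and the reference class in Corollary 4.4 is exponentially large. The best constant for Gaussian fans, and sharper benchmarks for heavy-tailed shapes, remain open.

## A Proofs

### Proof of Proposition 1

(a) Nature chooses $s_t$ in $(q_t(\alpha'),q_t(\alpha)]\cap[0,B]$ whenever this set is nonempty, and chooses $B/2$ otherwise. The number of rounds of the first kind is

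$$
\sum_t\big(\mathrm{err}_t(\alpha')-\mathrm{err}_t(\alpha)\big)\le(\alpha'-\alpha+2\mathrm{CE}_T)T.
$$

In every other round a nonempty interval $(q_t(\alpha'),q_t(\alpha)]$ misses $[0,B]$. Hence $q_t(\alpha)<0$ or $q_t(\alpha')\ge B$.

(b) Let $\Lambda=\frac B{2S}\mathbb Z$. If $\sigma_t\le2S$, then $(s-m_t)/\sigma_t$ ranges over a closed interval of length at least $B/(2S)$ as $s$ ranges over $[0,B]$. Nature chooses $s_t$ so that this value lies in $\Lambda$.

The set $G(\Lambda)\cap[1/8,7/8]$ has a finite number $n_0$ of points. Among the values $G((s_t-m_t)/\sigma_t)$, each of these points has frequency at most $2\xi$. The complement of $[1/8,7/8]$ has frequency at most $1/4+2\xi$. For $\xi=1/(8(n_0+1))$, at most half of the rounds therefore have $\sigma_t\le2S$. ∎

### Proof of Theorem 4.1

**Step 1: Separation.** The map $x\mapsto x+\eta\bar e_t(x)$ has slope at least $1-\eta/\gamma\ge0$. If $x_t$ is $\gamma$-separated and $\alpha<\alpha'$, then

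$$
x_{t+1}(\alpha)-x_{t+1}(\alpha')\ge(1-\eta/\gamma)\,\gamma(\alpha'-\alpha)+\eta(\alpha'-\alpha)=\gamma(\alpha'-\alpha).
$$

The initial fan is $\gamma$-separated, and the common shift $U_t$ does not change gaps.

**Step 2: Coverage.** Fix $\alpha$ and put $o=\gamma(1/2-\alpha)$. The update is nondecreasing in both $x_t(\alpha)$ and $s_t$, and it fixes the point $s_t+o$. By induction, $x_t(\alpha)\in[o,B+o]$. Summing Eq. (1) gives

$$
\Big|\sum_t\big(\mathbb E_t\,\mathrm{err}_t(\alpha)-\alpha\big)\Big|\le B/\eta.
$$

Apply the Azuma–Hoeffding inequality and a union bound at the levels $1/T,\dots,(T-1)/T$. Since $\mathrm{err}_t(\alpha)\in\{0,1\}$ is nondecreasing in $\alpha$, the bound extends to all levels with an additional error $1/T$.

**Step 3: Regret.** The function $f_t(x)=\mathbb E_t\,\rho_\alpha(s_t+U_t-x)$ is convex, with derivative $\alpha-\bar e_t(x)\in[-1,1]$. Write $x_t=x_t(\alpha)$ and $v_t=u_t+o$. As in Zinkevich (2003),

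$$
f_t(x_t)-f_t(v_t)\le\frac{(x_t-v_t)^2-(x_{t+1}-v_t)^2}{2\eta}+\frac\eta2.
$$

All these points lie in $[o,B+o]$, so $(x_{t+1}-v_{t+1})^2-(x_{t+1}-v_t)^2\le2B|u_{t+1}-u_t|$. Hence

$$
\sum_t\big(f_t(x_t)-f_t(v_t)\big)\le\frac{B(B+2V)}{2\eta}+\frac{\eta T}2.
$$

The variable $U_t-o$ is uniform on $[-\gamma(1-\alpha),\gamma\alpha]$, and $\rho_\alpha$ is subadditive. Therefore

$$
f_t(v_t)\le\rho_\alpha(s_t-u_t)+\mathbb E\rho_\alpha(U_t-o)=\rho_\alpha(s_t-u_t)+\frac{\gamma\alpha(1-\alpha)}2.
$$

**Step 4: Lower bound.** If $\beta>\alpha$ and $\mathrm{err}_t(\beta)=0$, separation gives $q_t(\alpha)-s_t\ge\gamma(\beta-\alpha)$. If $\beta<\alpha$ and $\mathrm{err}_t(\beta)=1$, it gives $s_t-q_t(\alpha)\ge\gamma(\alpha-\beta)$. Since $\mathrm{err}_t$ is monotone,

$$
\rho_\alpha(s_t-q_t(\alpha))\ge\gamma\alpha\int_\alpha^1(1-\mathrm{err}_t(\beta))\,d\beta+\gamma(1-\alpha)\int_0^\alpha\mathrm{err}_t(\beta)\,d\beta.
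$$

The time averages of the two integrals are at least $(1-\alpha)^2/2-(1-\alpha)\mathrm{CE}_T$ and $\alpha^2/2-\alpha\,\mathrm{CE}_T$. Substituting gives the claim. ∎

### Proof of Theorem 4.2

**Step 1: Normalization.** Suppose that $\mathbb E\psi(Y-c,\lambda)=S_0<\infty$, and put $k=S_0/\lambda\ge1$. Jensen's inequality gives $\mathbb Ee^{(Y-c)^2/(4S_0^2)}\le k^{1/k^2}\le2$. For an independent copy $Y'$,

$$
\mathbb Ee^{(Y-\mathbb EY)^2/(16S_0^2)}\le\mathbb Ee^{(Y-Y')^2/(16S_0^2)}\le\Big(\mathbb Ee^{(Y-c)^2/(8S_0^2)}\Big)^2\le2.
$$

Letting $S_0$ decrease to $\mathsf S(P)$ shows that $Y_0=(Y-\mathbb EY)/(4S)$ satisfies $\mathbb Ee^{Y_0^2}\le2$. Since $ve^{v/2}\le e^v-1$ for $v\ge0$,

$$
\mathbb EY_0=0,\qquad \mathbb Ee^{Y_0^2/2}\le\sqrt2,\qquad \mathbb E\big[Y_0^2e^{Y_0^2/2}\big]\le1.\tag{4}
$$

**Step 2: Envelopes.** From $1\le W(x-W'(x))\le W(x)-W'(x)^2/2$ we obtain $(W')^2\le2(W-1)$. Thus, for all $x,u$ and all $\theta>0$,

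$$
W(x)\le W(x-u)+|u\,W'(x-u)|+\frac{u^2}2\le(1+\theta)W(x-u)+\Big(1+\frac1\theta\Big)\frac{u^2}2.\tag{5}
$$

Define $H_\beta=We^{-\beta W}$, which is decreasing in $\beta$. Let $0<d\le1$, $\beta=1+d/2$ and $\beta'=1+d/4$. Taking $1+\theta=\beta/\beta'$ in Eq. (5) gives

$$
\beta'W(x)\le\beta W(x-u)+\frac{\beta\beta'u^2}{2(\beta-\beta')}\le\beta W(x-u)+\frac{4u^2}d.
$$

Taking $\theta=1$ and exchanging the two points gives $W(x-u)\le2W(x)+u^2\le2W(x)e^{u^2}$. Together these yield

$$
H_{1+d/2}(x-u)\le2\,e^{5u^2/d}\,H_{1+d/4}(x).\tag{6}
$$

Below, second derivatives are understood almost everywhere. For $1\le\beta\le2$ and $w\ge1$, the first two derivatives of $we^{-\beta w}$ are bounded in absolute value by $\beta we^{-\beta w}$ and $\beta^2we^{-\beta w}$. The chain rule gives

$$
|H_\beta''|\le\big(\beta+2\beta^2(W-1)\big)H_\beta\le8WH_\beta.\tag{7}
$$

**Step 3: Layers.** Put $d_j=16^{-j}$ and define

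$$
p_0=e^{-2W}=\int_2^\infty H_\beta\,d\beta,\qquad p_j=\int_{1+d_j}^{1+d_{j-1}}H_\beta\,d\beta\quad(j\ge1).
$$

Then $\sum_{j\ge0}p_j=e^{-W}$. Monotonicity in $\beta$ gives

$$
p_0\le We^{-W},\qquad p_j\le15\,d_jWe^{-W}\ \ (j\ge1),\qquad p_{j+1}\ge\frac{3d_j}{16}H_{1+d_j/4}\ \ (j\ge0).\tag{8}
$$

For the last bound, restrict the integral to $[1+d_j/16,\,1+d_j/4]$. By Eq. (7) and the inequality $We^{-d_jW/2}\le2/(e\,d_j)$, we have $|p_j''|\le(240/e)H_{1+d_j/2}$ for $j\ge1$. Direct differentiation gives $|p_0''|\le8H_2$. Hence

$$
|p_j''|\le90\,H_{1+d_j/2}\qquad(j\ge0).\tag{9}
$$

**Step 4: Passing the error to the next layer.** Put $a_j=8^{-j}/26$ and $(A_jf)(x)=\mathbb Ef(x-a_jY_0)$. Starting from $e_0=0$, define

$$
h_j=p_j+e_j,\qquad e_{j+1}=h_j-A_jh_j.
$$

All these functions are integrable and bounded, with bounded Lipschitz first derivatives. We claim that

$$
|e_j|\le p_j,\qquad |h_j''|\le D_jH_{1+d_j/2},\qquad\text{where } D_j=120\cdot4^j-30.\tag{10}
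$$

For $j=0$ this follows from Eq. (9). Suppose that it holds for $j$. Since $a_j^2\le d_j/10$, Eq. (6) gives, for $0\le\theta\le1$,

$$
H_{1+d_j/2}(x-\theta a_jY_0)\le2e^{Y_0^2/2}H_{1+d_j/4}(x).
$$

Apply Taylor's formula with integral remainder. The linear term has mean zero, so Eqs. (4) and (8) give

$$
\begin{aligned}
|e_{j+1}(x)|&\le a_j^2\,\mathbb E\Big[Y_0^2\int_0^1(1-\theta)\,|h_j''(x-\theta a_jY_0)|\,d\theta\Big]\\
&\le a_j^2D_jH_{1+d_j/4}(x)\le\frac{120}{676}\,d_jH_{1+d_j/4}(x)\le p_{j+1}(x).
\end{aligned}
$$

The last step uses $120/676<3/16$. Differentiation commutes with $A_j$, so

$$
|e_{j+1}''|\le|h_j''|+A_j|h_j''|\le(1+2\sqrt2)D_jH_{1+d_j/4}\le4D_jH_{1+d_{j+1}/2}.
$$

Since $4D_j+90=D_{j+1}$, Eq. (9) completes the induction.

**Step 5: The random pair.** By Eq. (10), $0\le h_j\le2p_j$. Each $A_j$ preserves integrals, so $\int h_j=\int p_j$. Moreover,

$$
\sum_{j=0}^NA_jh_j=\sum_{j=0}^Np_j-e_{N+1}\longrightarrow e^{-W}\quad\text{pointwise}.
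$$

Let $I=\int e^{-W}$. Independently of $Y$, draw $(J,b)\in\{0,1,\dots\}\times\mathbb R$ with joint density $h_j(b)/I$. Then $a_JY_0+b$ has density $\sum_jA_jh_j/I=e^{-W}/I$. Set

$$
\sigma=4S/a_J,\qquad m=\mathbb EY-\sigma b,
$$

so that $(Y-m)/\sigma=a_JY_0+b$ has the law of $X$. By Eq. (8),

$$
\mathbb E\sigma\le104\,S\Big(1+15\sum_{j\ge1}2^{-j}\Big)\mathbb EW(X)=1664\,S\;\mathbb EW(X).
$$

In the same way, $h_j\le2p_j$ gives $\mathbb E|\sigma b|\le3328\,S\;\mathbb E[|X|W(X)]$. Also $\mathbb E|Y-\mathbb EY|\le4S$. Taking $W(x)=1+x^2/2$ proves the last assertion. ∎

### Proof of Proposition 2

**Step 1: A response to a known distribution.** Fix a distribution $P$ on $[0,B]$. We find $\mu\in\mathcal M$ such that $\mathbb E_{s\sim P}\,\Delta_{t,\nu}(\mu,s)\le0$ for every test $\nu$.

Write $\psi_i(s)=\psi(s-c_{t,i},\lambda_{t,i})$, and let

$$
a=\min_i\mathbb E_P\min\{\psi_i,B/\varepsilon\}>0,
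$$

with the minimum attained at $i^*$. Put $S=\min\{2a,B\}$.

If $a\ge B/2$, set $P'=P$ and $p=0$. Otherwise set $p=P(\psi_{i^*}>B/\varepsilon)$, and let $P'$ be $P$ conditioned on $\psi_{i^*}\le B/\varepsilon$. In this second case $p\le\varepsilon a/B\le\varepsilon/2$, and $\mathbb E_{P'}\psi_{i^*}\le a/(1-p)\le2a$. In both cases,

$$
\mathsf S(P')\le S,\qquad \mathrm{TV}(P,P')\le p\le\varepsilon,\qquad pB\le a.
$$

Let $Y\sim P'$. Theorem 4.2 provides $(m,\sigma)$ such that $Z_1=(Y-m)/\sigma$ is standard normal. Independently of $(Y,m,\sigma)$, draw $F^0\in\mathcal F$ that is feasible in the definition of $\kappa_\xi(\mathcal F)$ and has $\mathbb E\ell(F^0,Z)\le\kappa$. Let $\mu$ be the law of $F=F^0_{m,\sigma}$.

Then $F$ is independent of $Y$, and $F(Y)=F^0(Z_1)$ has a distribution function within $\xi$ of the uniform one. Each $\phi_l$, $1\le l\le n$, is an average of indicators $\mathbf 1\{u\le\tau\}$. Hence $|\mathbb E\phi_l(F(Y))-\bar\phi_l|\le\xi$. Replacing $P'$ by $P$ changes this expectation by at most $\varepsilon$, which handles the coverage tests.

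For the cost tests, take $Z$ independent of everything else. Then

$$
\ell(F,Y)=\sigma\,\ell(F^0,Z_1)\le\sigma\big(\ell(F^0,Z)+L|Z|\big)+L|Y-m|,
$$

and so $\mathbb E\bar\ell(F,Y)\le C_0S$. The function $s\mapsto\mathbb E_\mu\bar\ell(F,s)$ is 1-Lipschitz. It is therefore at most $(C_0+1)B$ on $[0,B]$, which gives $\mu\in\mathcal M$. Its mean under $P$ is at most $C_0S+pB\le C_1a$. By the definition of $a$, every cost test has nonpositive mean.

**Step 2: Exchanging the order of play.** We use the following case of the minimax theorem of Fan (1953). Let $f$ be a real function on the product of a compact Hausdorff convex set and a convex set. If $f$ is affine in each argument and continuous in the first, then $\inf_y\max_xf(x,y)=\max_x\inf_yf(x,y)$.

The distributions on $[0,B]$ form a weakly compact convex set. Every payoff is affine in $\mu$, and is continuous in $s$ by dominated convergence. Apply the theorem to $f(P,\mu)=\sum_\nu\omega_{t,\nu}\mathbb E_P\Delta_{t,\nu}(\mu,s)$. By Step 1, the infimum over $\mu$ of the left side of Eq. (2) is at most zero. The right side is positive, because all payoffs are at least $-1/2$.

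The choice can be made measurably. The payoffs depend on $\mu$ only through $n+1$ functions in the separable space $C[0,B]$. Fix a countable subset of $\mathcal M$ whose tuples of functions are dense among all such tuples, and take its first member satisfying the strict inequality (2). ∎

### Proof of Theorem 4.3

The initial weights sum to one. By Eq. (2), their sum never exceeds $(1+1/T)^T\le e$. Hence every test satisfies

$$
\sum_t\ln\big(1+\Delta_{t,\nu}(\mu_t,s_t)\big)\le\ln(e/\omega_{1,\nu}).\tag{11}
$$

**Step 1: Coverage.** Coverage payoffs have absolute value at most $\varepsilon/2$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$ in Eq. (11), with both signs, gives

$$
\Big|\sum_t\chi_{t,k}\big(\mathbb E_t\phi_l(F_t(s_t))-\bar\phi_l\big)\Big|\le(\xi+2\varepsilon)T+\frac4\varepsilon\ln(4eMn).
$$

By the Azuma–Hoeffding inequality, with probability at least $1-\delta$, removing $\mathbb E_t$ changes each of these $Mn$ sums by at most $\sqrt{(T/2)\ln(2Mn/\delta)}$. The same bounds hold trivially for $\phi_0\equiv0$ and $\phi_{n+1}\equiv1$ on $[0,1]$.

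If $(l-1)/n<1-\alpha\le l/n$, then

$$
\phi_{l-1}(F_t(s_t))\le1-\mathrm{err}_t(\alpha)\le\phi_{l+1}(F_t(s_t)).
$$

Both $\bar\phi_{l-1}$ and $\bar\phi_{l+1}$ are within $2\varepsilon$ of $1-\alpha$. Since $n\le2/\varepsilon$, the coverage bound follows.

**Step 2: Cost.** A cost payoff has the form $u-v$ with $u,v\in[0,1/2]$. For such numbers, $\ln(1+u-v)\ge u/2-2v$, because $\ln(1+x)\ge x/2$ on $[0,1]$ and $\ln(1+x)\ge2x$ on $[-1/2,0]$. Eq. (11) therefore gives

$$
\sum_t\mathbb E_t\bar\ell(F_t,s_t)\le4C_1\Big(\sum_t\psi(s_t-c_{t,i},\lambda_{t,i})+\frac B\varepsilon\ln\frac{2e}{\pi_i}\Big).
$$

Multiplying by $\kappa+L$ completes the proof. ∎

### Proof of Corollary 4.4

Take as references all sequences with values in the grid

$$
\Gamma=\{0,B/T,\dots,B\}\times\{B/T,2B/T,\dots,4B\}.
$$

The prior starts uniformly on $\Gamma$ and, in each later round, redraws uniformly with probability $1/T$. A sequence with $k$ changes then has $\ln(2/\pi_i)\le C(k+1)\ln T$.

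Put $r=B/T+\sqrt{BV\ln T/(\varepsilon T)}$. If $r>B$, the square root exceeds $B/2$, and the claim follows from $\mu_t\in\mathcal M$.

Otherwise, divide time into blocks, starting a new block whenever $(c_t,\lambda_t)$ is at $\ell_1$ distance more than $r$ from its value at the start of the current block. There are at most $1+V/r$ blocks. On a block starting at $(c,\lambda)$, choose $(c',\lambda')\in\Gamma$ with $|c'-c|\le r$ and $\lambda+2r\le\lambda'\le\lambda+3r$. Throughout the block, $|c_t-c'|\le2r$ and $r\le\lambda'-\lambda_t\le4r$.

The function $\psi$ is the perspective of a convex function. It is therefore convex and positively homogeneous, and hence subadditive. This gives

$$
\psi(s_t-c',\lambda')\le\psi(s_t-c_t,\lambda_t)+\psi(c_t-c',\lambda'-\lambda_t)\le\psi(s_t-c_t,\lambda_t)+11r.
$$

Apply Theorem 4.3 to this reference. The additive terms are at most $11rT+CB(1+V/r)\ln T/\varepsilon$, and the choice of $r$ gives the claim. ∎

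For Eq. (3), note that the infimum defining $\mathsf S(\hat P_T)$ can be restricted to $[0,B]\times(0,B]$. Projecting $c$ onto $[0,B]$ cannot increase $\psi$, and $\lambda>B$ gives $\psi>B>\mathsf S(\hat P_T)$.

### Proof of Theorem 5.1

For the upper bound, assume that $\kappa(\mathcal F)<\infty$ and take any $\kappa>\kappa(\mathcal F)$. For large $T$, apply Theorem 4.3 and Corollary 4.4 with $M=1$, $\xi=\delta=1/T$, $\varepsilon=T^{-1/2}$ and $V=0$. This shows that $C(\kappa+L)$ is attainable.

For the lower bound, we first record an averaging argument. Suppose that the scores are i.i.d. from $P$. Let $F$ be the fan in a uniformly random round, and let $Y\sim P$ be independent of $F$. Since $s_t$ is independent of $F_t$,

$$
\sup_{0<u<1}|\mathbb P(F(Y)\le u)-u|\le\mathbb E\,\mathrm{CE}_T,\qquad \mathbb E\ell(F,Y)=\mathbb E\,\frac1T\sum_t\ell(F_t,s_t).\tag{12}
$$

Let $r$ be attainable, and fix $\lambda,\xi>0$. Let $Y$ be $B/2+\lambda Z$ clipped to $[0,B]$, and put $\theta=e^{-B^2/(8\lambda^2)}$. Clipping occurs with probability at most $\theta$, and $\mathbb E|B/2+\lambda Z-Y|\le\lambda\theta$.

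The fan $F^0(z)=F(B/2+\lambda z)$ belongs to $\mathcal F$. By Eq. (12), for large $T$ it is feasible in the definition of $\kappa_{\xi+\theta}(\mathcal F)$. Also $\mathbb E\,\mathsf S(\hat P_T)\le\mathbb E\psi(Y-B/2,\lambda)\le\sqrt2\lambda$. Therefore

$$
\lambda\,\kappa_{\xi+\theta}(\mathcal F)\le\mathbb E\ell(F,B/2+\lambda Z)\le\mathbb E\ell(F,Y)+L\lambda\theta\le\sqrt2\,r\lambda+L\lambda\theta+o(1).
$$

Let $T\to\infty$, divide by $\lambda$, and then let $\lambda,\xi\to0$. This gives $\kappa(\mathcal F)\le\sqrt2\,r$. ∎

### Proof of Theorem 5.2

The upper bound follows from Eq. (3) and $\mathbb E\,\mathsf S(\hat P_T)\le\mathsf S(P)$.

For the lower bound, let $w$ exceed the lower limit in the statement. Pass to a subsequence of horizons along which the fan $\Phi_{m,\sigma}$ in Eq. (12) has $\mathbb E\sigma\le w$. Then $\mathbb P(\sigma\le2w)\ge1/2$.

Let $Y,Y'\sim P$ be independent of each other and of $(m,\sigma)$. If $\sigma\le2w$ and $|Y-Y'|>4wz$, then one of $|Y-m|/\sigma$ and $|Y'-m|/\sigma$ exceeds $z$. By Eq. (12), $(Y-m)/\sigma$ converges in distribution to $Z$. Hence, for all $z>0$,

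$$
\mathbb P(|Y-Y'|>4wz)\le4\,\mathbb P(|Z|>z)\le4e^{-z^2/2}.
$$

Jensen's inequality and integration of this tail bound give

$$
\mathsf S(P)\le\mathbb E\psi(Y-\mathbb EY,4w)\le\mathbb E\psi(Y-Y',4w)\le4w\Big(1+\int_0^\infty2ze^{-z^2/4}\,dz\Big)=20w.
$$

∎

### Proof of Proposition 3

The parameters $\sigma=1/R$ and $m=-A/R$ give $G_{m,\sigma}(Z)=G(RZ+A)$. If $RZ+A\sim G$, this variable is uniform. Hence $\kappa(\mathcal F_G)$ is at most the stated infimum.

Conversely, suppose that $\kappa(\mathcal F_G)<\infty$. There are pairs $(R_n,A_n)$, independent of $Z$, such that $\mathbb E[1/R_n]\le\kappa(\mathcal F_G)+1/n$ and $G(R_nZ+A_n)$ converges in distribution to the uniform law. For any random variable $X$,

$$
\mathbb P(G(X)<G(x))\le\mathbb P(X\le x)\le\mathbb P(G(X)\le G(x)).
$$

So $R_nZ+A_n$ converges in distribution to $G$. The pairs are tight, because

$$
\mathbb P(|R_nZ+A_n|>x)\ge\mathbb P(Z>1)\,\mathbb P(R_n+|A_n|>x).
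$$

Take a subsequential limit $(R,A)$ in $[0,\infty)\times\mathbb R$, independent of $Z$. Then $RZ+A\sim G$, and lower semicontinuity gives $\mathbb E[1/R]\le\kappa(\mathcal F_G)$. In particular $R>0$ almost surely. This proves the identity.

Any representation with $\mathbb E[1/R]<\infty$ gives $G$ the density

$$
g(x)=\mathbb E\left[\frac1{\sqrt{2\pi}\,R}\,e^{-(x-A)^2/(2R^2)}\right]\le\frac{\mathbb E[1/R]}{\sqrt{2\pi}}.
$$

This density is continuous by dominated convergence. Restricting $(R,A)$ to a compact subset of $(0,\infty)\times\mathbb R$ of positive probability gives the lower bound in (c).

The display also shows that $\kappa(\mathcal F_G)\ge\sqrt{2\pi}\,g(0)$. For a centered scale mixture, monotone convergence as $x\to0$ gives $\mathbb E[1/R]=\sqrt{2\pi}\,g(0)$. This proves (a).

For (b), rescale $X$ and add a constant to $W$, so that $W\ge1$ and $W'$ is 1-Lipschitz. Theorem 4.2 with $Y=Z$ then gives a representation with $\mathbb E[1/R]<\infty$. ∎
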